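# Sharp stabilization cost for infinite horizon optimal control of a linear fluid–structure interaction problem with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite horizon optimal control problem for a Stokes–wave system with a delayed velocity term in the structure is studied. The body is smooth, two- or three-dimensional, and bounded by a topological sphere. The delay coefficient is any nonzero number, and a nonperiodicity condition satisfied by all convex bodies is assumed. The motions that the fluid cannot influence are split off; they involve finitely many spatial modes unless the body is a ball. For the remaining data, a force acting in the fluid all around the interface stabilizes the system at a worst-case cost of exact order $1+\alpha\varepsilon^{-3/2}$, where $\varepsilon\in(0,1]$ is the strong damping and $\alpha\in(0,1]$ the control weight. For $\varepsilon=0$, all such data with $s$ additional derivatives have finite cost if and only if $s\ge 3/2$. If the force is confined to a compact subset of the fluid domain, the cost is at least $\alpha\exp(c\varepsilon^{-1/4})$ for small $\varepsilon$.

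*Keywords:* fluid–structure interaction; delay; infinite horizon optimal control; stabilization; vanishing viscosity.

## 1. Introduction

This paper deals with an elastic body that is immersed in a viscous incompressible fluid and destabilized by a delay. We ask whether a force acting only in the fluid can bring it to rest, and at what price. The model is that of Peralta & Kunisch (2020). They analyzed its optimal control on a finite horizon, with stabilization as their motivation, and left the infinite horizon for future work.

Without delay, the stability of the model was studied by Avalos & Triggiani (2007, 2013). They identified undamped pressure waves, which Disser (2025) related to Schiffer's problem. Available stabilization results with delay typically require a damping that dominates the delayed term (Nicaise & Pignotti, 2006; Ammari *et al.*, 2010; Peralta, 2016). Riccati theory for interface controls is developed in Lasiecka & Tuffaha (2009) and Bucci (2020). Parabolic interaction models can be stabilized by reduction to finitely many unstable modes (Raymond, 2010; Badra & Takahashi, 2014). This reduction gives no uniform information when the number of such modes tends to infinity, as it does here.

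Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb R^d$ be a bounded smooth domain or a convex polygon. The structure occupies a smooth domain $\Omega_s\Subset\Omega$, whose boundary $\Gamma$ is diffeomorphic to a sphere and has outward normal $\nu$. The fluid occupies $\Omega_f=\Omega\setminus\overline\Omega_s$. The state equation is
$$
\begin{cases}
u_t-\Delta u+\nabla p=\chi_\omega q,\quad \operatorname{div}u=0&\text{in }(0,\infty)\times\Omega_f,\\
w_{tt}-\Delta w-\varepsilon\Delta w_t+w+\mu w_t(\cdot-r)=\chi_\omega q&\text{in }(0,\infty)\times\Omega_s,\\
u=w_t,\quad \partial_\nu w+\varepsilon\partial_\nu w_t=\partial_\nu u-p\nu&\text{on }(0,\infty)\times\Gamma,\\
u=0&\text{on }(0,\infty)\times\partial\Omega.
\end{cases}\tag{1.1}
$$
Here $\mu\in\mathbb R$, $r>0$, $\varepsilon\in[0,1]$, and $\omega\subset\Omega$ is a nonempty open set. The original model has $\varepsilon=0$, and $\varepsilon>0$ is the parabolic regularization used for computations.

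The state is $Y=(\xi,w,z)$, where $\xi=u\chi_{\Omega_f}+w_t\chi_{\Omega_s}$ and $z(t,\theta)=w_t(t+\theta)$ for $-r<\theta<0$. It is measured in the energy norm of $L^2\times H^1\times L^2$. For $\alpha\in(0,1]$ we consider
$$
\mathcal V_\varepsilon(Y_0)=\inf_q\int_0^\infty\|Y(t)\|^2+\alpha\|q(t)\|_{\omega}^2\,dt\quad\text{subject to (1.1) and }Y(0)=Y_0 .
$$

Some motions are out of reach of the fluid. First, $\int_\Gamma w\cdot\nu$ is conserved. We let $X_0$ be the space of states for which it vanishes. Second, a *pressure wave* is a solution $e\neq0$ of
$$
-\Delta e=\kappa^2e\ \text{ in }\Omega_s,\qquad e=0,\quad\partial_\nu e=c\nu\ \text{ on }\Gamma,\qquad c\text{ constant}.\tag{1.2}
$$
Let $\Sigma$ be the set of the corresponding eigenvalues $\kappa^2$. Let $X_c\subset X_0$ consist of the states whose structural components are $L^2$-orthogonal to all pressure waves. Often $\Sigma$ is empty and $X_c=X_0$, for instance if $\Gamma$ has a flat piece (Avalos & Triggiani, 2007). The quantity we study is
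$$
\mathcal C(\varepsilon,\alpha,\omega)=\sup\{\mathcal V_\varepsilon(Y_0):Y_0\in X_c,\ \|Y_0\|=1\}.
$$
When $\omega\subset\Omega_f$ and $\mathcal C$ is finite, it is the norm of the Riccati operator on $X_c$, and the optimal feedback is exponentially stabilizing there.

The lower bounds need the following hypothesis; the upper bounds do not.

**(G)** $\mu\ne0$, and the unit speed billiard flow of $\Omega_s$ at time $2r$ is not almost everywhere the identity.

The condition on the flow holds for every $r$ if $\Omega_s$ is convex. For any $\Omega_s$ it holds for all $r$ outside a discrete set (Lemma 6.1).

Our main result, Theorem 7.1, states that under (G)
$$
c\,(1+\alpha\varepsilon^{-3/2})\le\mathcal C(\varepsilon,\alpha,\omega)\le C\,(1+\alpha\varepsilon^{-3/2}),\qquad \varepsilon,\alpha\in(0,1],
$$
whenever $\omega\subset\Omega_f$ contains a layer of width comparable to $\sqrt\varepsilon$ around $\Gamma$. Thus a delayed term of any strength can be overcome from the fluid, and a thin layer is as effective as the whole fluid domain. By contrast, the cost stays bounded for $\omega=\Omega_s$. For $\omega\Subset\Omega_f$ it is finite, but at least $\alpha\exp(c\varepsilon^{-1/4})$ for small $\varepsilon$. We do not prove a matching upper bound in this last case.

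Theorem 7.2 treats $\varepsilon=0$, again under (G). No control in the fluid stabilizes all data in $X_c$. If $\omega$ contains a fixed layer around $\Gamma$, exactly $3/2$ additional derivatives are needed, measured by powers of the generator. Theorem 7.3 decides, for $\varepsilon>0$, when the pressure waves are harmless.

The exponent has a simple origin. The delay destabilizes a positive fraction of the elastic modes with frequency $k\lesssim\varepsilon^{-1/2}$, and the fluid smooths a force by $3/2$ derivatives before it reaches the interface.

For the upper bound, the difficulty is that an incompressible fluid senses the elastic stress only modulo a constant pressure. We prove a high frequency observation estimate modulo this pressure (Proposition 4.2), using the boundary transport identity of Gérard & Leichtnam (1993). The estimate is a stable version of the theorem of Berenstein & Yang (1987) that only balls have infinitely many Schiffer eigenvalues. Other bodies can have finitely many; see Gui *et al.* (2026) and the references there.

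For the lower bounds, individual Dirichlet modes may be well coupled to the fluid, so we do not test with one mode at a time. We count dimensions to find combinations of unstable modes on which the control has little effect. The loss $e^{c\sqrt k}$ across a parabolic region was found for a one-dimensional heat–wave system by Zhang & Zuazua (2004).

Section 2 treats the state equations, and Section 3 converts resolvent estimates into cost estimates. Sections 4 and 5 establish the resolvent estimates, and Section 6 the lower bounds. The main theorems are proved in Section 7, and Section 8 discusses the ball.

## 2. Analysis of the state equations

In this section we write (1.1) as an evolution equation and split off the pressure waves.

### 2.1 *Semigroup formulation*

Function spaces are complex and vector valued. The subscripts $f$, $s$, $\Gamma$, $\omega$, $\Omega$ indicate $L^2$ products and norms over $\Omega_f$, $\Omega_s$, $\Gamma$, $\omega$, $\Omega$. We write $\|\cdot\|_{1,s}$ and $\|\cdot\|_{1/2}$ for the norms of $H^1(\Omega_s)$ and $H^{1/2}(\Gamma)$, and $\Delta_D$ for the Dirichlet Laplacian in $\Omega_s$. Constants implied by $\lesssim$ do not depend on $\varepsilon$, $\alpha$ or the frequency.

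Let $V=\{\varphi\in H_0^1(\Omega):\operatorname{div}\varphi=0\text{ in }\Omega_f\}$. Let $H$ be its closure in $L^2(\Omega)$ and $V_f$ the space of its restrictions to $\Omega_f$. The restrictions to $\Omega_s$ are the $H^1$ fields with zero flux through $\Gamma$. Put
$$
a_\varepsilon(\xi,\varphi)=(\nabla\xi,\nabla\varphi)_f+\varepsilon(\nabla\xi,\nabla\varphi)_s,\qquad a_s(w,\varphi)=(\nabla w,\nabla\varphi)_s+(w,\varphi)_s .
$$

The stationary Stokes problem in $\Omega_f$ with an $L^2$ force, with $u=0$ on $\partial\Omega$, and with either $u=0$ or $\partial_\nu u-p\nu=0$ on $\Gamma$, has $H^2\times H^1$ regularity (Boyer & Fabrie, 2013, Chapter IV; Kellogg & Osborn, 1976, for the corners). By duality, the Stokes extension $\varphi\in V_f$ of a field $a\in H^{1/2}(\Gamma)$ with zero flux satisfies
$$
\|\varphi\|_f\lesssim\|a\|_\Gamma,\qquad\|\nabla\varphi\|_f\lesssim\|a\|_{1/2}.\tag{2.1}
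$$

On $X=H\times H^1(\Omega_s)\times L^2(-r,0;L^2(\Omega_s))$ define $A_\varepsilon(\xi,w,z)=(\eta,\xi|_{\Omega_s},\partial_\theta z)$, where
$$
(\eta,\varphi)_\Omega=-a_\varepsilon(\xi,\varphi)-a_s(w,\varphi)-\mu(z(-r),\varphi)_s\qquad\forall\varphi\in V.
$$
The domain consists of the states with $\xi\in V$, $z\in H^1(-r,0;L^2(\Omega_s))$ and $z(0)=\xi|_{\Omega_s}$ for which such an $\eta\in H$ exists. We have $\operatorname{Re}(A_\varepsilon Y,Y)\le\beta\|Y\|^2$ with $\beta=(1+\mu^2)/2$. By the Lax–Milgram lemma applied to (2.2) below, $\lambda-A_\varepsilon$ is onto for large real $\lambda$. Hence $A_\varepsilon$ generates a semigroup with $\|e^{tA_\varepsilon}\|\le e^{\beta t}$. We set $\gamma=\beta+1$.

System (1.1) is understood as $Y'=A_\varepsilon Y+Bq$, where $B$ is bounded and $B^*Y=\xi|_\omega$. Integration by parts gives $A_\varepsilon^*(\xi,w,z)=(\eta,-\xi|_{\Omega_s},-\partial_\theta z)$, where now $z(-r)=-\mu\xi|_{\Omega_s}$ and
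$$
(\eta,\varphi)_\Omega=-a_\varepsilon(\xi,\varphi)+a_s(w,\varphi)+(z(0),\varphi)_s .
$$

Let $\operatorname{Re}\lambda\ge0$, and suppose $(\lambda-A_\varepsilon)Y=F$ or $(\lambda-A_\varepsilon^*)Y=F$. Solve the equation for $z$, and in the second case replace $w$ by $-w$. Both cases lead to $\lambda w-\xi=g$ in $\Omega_s$ and
$$
\lambda(\xi,\varphi)_\Omega+a_\varepsilon(\xi,\varphi)+a_s(w,\varphi)+\mu e^{-\lambda r}(\xi,\varphi)_s=(f,\varphi)_\Omega\qquad\forall\varphi\in V.\tag{2.2}
$$
Here $g=\pm F_2$, and $f$ is $F_1$ plus an integral of $F_3$ in $\theta$ against a bounded weight. Moreover,
$$
\|f\|_\Omega+\|g\|_{1,s}\lesssim\|F\|,\qquad\|Y\|\lesssim\|\xi\|_\Omega+\|w\|_{1,s}+\|F\|.\tag{2.3}
$$
For $\lambda\neq0$ we can eliminate $w$ and obtain
$$
\lambda(\xi,\varphi)_f+(\nabla\xi,\nabla\varphi)_f+m\big[(\nabla\xi,\nabla\varphi)_s-\Lambda(\xi,\varphi)_s\big]=(f,\varphi)_\Omega-\lambda^{-1}a_s(g,\varphi),\tag{2.4}
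$$
where
$$
m=\varepsilon+\frac1\lambda,\qquad\Lambda=\Lambda(\lambda)=-\frac{\lambda^2+1+\mu\lambda e^{-\lambda r}}{1+\varepsilon\lambda}.
$$

### 2.2 *Pressure waves*

Let $\mathcal P$ be the closed span of the pressure waves in $L^2(\Omega_s)$. A Dirichlet eigenfunction cannot have zero normal derivative, so each eigenspace contains at most one pressure wave up to a factor.

**Lemma 2.1** The spaces $X_0$ and $X_c$ reduce $A_\varepsilon$. The range of $B$ lies in $X_0$, and it lies in $X_c$ if $\omega\subset\Omega_f$.

*Proof.* Define $w_*$ by $a_s(w_*,\varphi)=(\nu,\varphi)_\Gamma$ for all $\varphi\in H^1(\Omega_s)$. The state $(0,w_*,0)$ is annihilated by $A_\varepsilon$ and $A_\varepsilon^*$, and $X_0$ is its orthogonal complement.

If $e$ solves (1.2), then $(\nabla e,\nabla\varphi)_s=\kappa^2(e,\varphi)_s$ for all $\varphi$ with zero flux. Extend $e$ by zero. By this identity, the orthogonal projection of $X_0$ onto the states $(c_1e,c_2e,c_3(\theta)e)$ acts on each component as the $L^2$ projection onto $e$. It preserves $D(A_\varepsilon)$ and commutes with $A_\varepsilon$. The space $X_c$ is the common kernel of these projections. The claims on $B$ follow from its definition. □

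## 3. From resolvent estimates to cost estimates

Resolvent conditions for stabilizability are studied in Weiss & Rebarber (2000) and Kunisch *et al.* (2025). We need an auxiliary statement of this type that tracks the weight of the observation and allows a loss of derivatives. The proof combines the time localization of Burq & Zworski (2004) and Miller (2005) with a slowly varying exponential weight.

**Lemma 3.1** Let $A$ generate a semigroup on a Hilbert space with $\|e^{tA}\|\le e^{\beta t}$, and let $B$ be bounded. Let $K\ge1$, $M>0$ and $0\le s\le2$. Suppose that
$$
\|Z\|\le K\|(\lambda-A^*)Z\|+M|1+\lambda|^s\|B^*Z\|,\qquad\operatorname{Re}\lambda\ge0,\quad Z\in D(A^*).
$$
Then for each $Y_0\in D((\gamma-A)^s)$ there is a control $q$ for which the solution of $Y'=AY+Bq$, $Y(0)=Y_0$, satisfies
$$
\int_0^\infty\|Y\|^2+M^{-2}\|q\|^2\,dt\le C(K,\beta,s)\,\|(\gamma-A)^sY_0\|^2 .
$$

*Proof.* Norms in time are taken over $(0,\infty)$. Let $\mathcal T$ be the space of smooth functions $Z:[0,\infty)\to D(A^*)$ with bounded support, and put $LZ=-Z'-A^*Z$. If $Z\in\mathcal T$ vanishes near $0$, the hypothesis and Plancherel's theorem give
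$$
\|e^{\kappa t}Z\|_{L^2}\le K\|e^{\kappa t}LZ\|_{L^2}+CM\|e^{\kappa t}B^*Z\|_{H^s},\qquad0\le\kappa\le\gamma.\tag{3.1}
$$
For every $Z\in\mathcal T$, the formula $Z(t)=\int_t^\infty e^{(t'-t)A^*}LZ(t')\,dt'$ and Young's inequality give
$$
\|e^{\gamma t}Z\|_{L^2}\le\|e^{\gamma t}LZ\|_{L^2}.\tag{3.2}
$$

Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$, and put $\chi_j(t)=\chi(t/\ell-j)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\max(0,\gamma-t/\ell^2)$. This function is bounded. On the support of $\chi_j$ it differs from its tangent at $j\ell$ by at most $1/2$.

Apply (3.2) to $\chi_0Z$, and apply (3.1) with $\kappa=\phi'(j\ell)$ to $\chi_jZ$ for $j\ge1$. Since $L(\chi_jZ)=\chi_jLZ-\chi_j'Z$, summing the squares yields
$$
\|e^\phi Z\|_{L^2}\le eK\|e^\phi LZ\|_{L^2}+\frac{C_\chi K}{\ell}\|e^\phi Z\|_{L^2}+C_\ell M\|B^*Z\|_{H^s}.
$$
With $\ell=2C_\chi K$ we obtain
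$$
\|Z\|_{L^2}\le C\big(\|LZ\|_{L^2}+M\|B^*Z\|_{H^s}\big),\qquad Z\in\mathcal T.\tag{3.3}
$$

Let $\tilde Z=(1-\partial_t)^{-s}Z$. For $s>0$, $\tilde Z(t)$ is the average of $Z(t+t')$ against the probability density proportional to $t'^{s-1}e^{-t'}$ on $(0,\infty)$. Thus $\tilde Z\in\mathcal T$, and (3.3) gives $\|\tilde Z\|_{L^2}\le C(\|LZ\|_{L^2}+M\|B^*Z\|_{L^2})$.

Let $x(t)=e^{tA}Y_0$. Then $\|x\|_{H^s(0,1)}\le C\|(\gamma-A)^sY_0\|$. This is clear for $s=0,2$. It follows in general by interpolation, since the imaginary powers of maximal accretive operators obey a universal bound (Kato, 1962).

Take a smooth $\psi$ that equals $1$ near $0$ and vanishes for $t\ge1/2$. Then
$$
(Y_0,Z(0))=\int_0^\infty(\psi x,LZ)-(\psi'x,Z)\,dt=\int_0^\infty(\psi x,LZ)-\big((1+\partial_t)^s(\psi'x),\tilde Z\big)\,dt,
$$
because $(1+\partial_t)^s$ preserves support in $[0,\infty)$. Hence
$$
|(Y_0,Z(0))|\le C\|(\gamma-A)^sY_0\|\big(\|LZ\|_{L^2}+M\|B^*Z\|_{L^2}\big).
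$$
By the Riesz theorem there are $Y,q\in L^2$ obeying the asserted bound such that
$$
(Y_0,Z(0))=\int_0^\infty(Y,LZ)-(q,B^*Z)\,dt\qquad\forall Z\in\mathcal T .
$$
The mild solution with control $q$ satisfies the same identity. It equals $Y$, because $L\mathcal T$ contains $C_c^\infty((0,\infty);D(A^*))$. □

## 4. Boundary estimates for the structure

This section concerns only the Dirichlet problem in $\Omega_s$.

### 4.1 *Trace estimates*

**Lemma 4.1** For $k\ge1$ and $y\in D(\Delta_D)$,
$$
\|\partial_\nu y\|_\Gamma^2+k^{-1}\|\partial_\nu y\|_{1/2}^2\lesssim k^2\|y\|_s^2+k\|y\|_s\|(\Delta+k^2)y\|_s+k^{-1}\|(\Delta+k^2)y\|_s^2 .
$$

*Proof.* Write $y=y_1+y_2$, where $y_1$ is the spectral projection of $y$ onto the eigenvalues of $-\Delta_D$ below $4k^2$. Then
$$
\|y_2\|_{H^2}+k\|y_2\|_{1,s}\lesssim\|(\Delta+k^2)y\|_s,\tag{4.1}
$$
and the trace inequalities give the estimate for $y_2$.

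Put $h=1/k$, $P=-h^2\Delta-1$, $D=-i\partial$, $U=ky_1$ and $N=hD_\nu U|_\Gamma=-i\partial_\nu y_1$. By spectral localization and elliptic regularity, $\|U\|_{H^j}\lesssim h^{-j}\|U\|_s$ for each $j$, and the same holds for $PU$.

Let $Q$ be a scalar semiclassical differential operator, that is, a polynomial in $h$ and $hD$ with smooth coefficients. Then $\frac ih[P,Q]$ is another such operator. Since $U=0$ on $\Gamma$, Green's formula gives
$$
\big(\tfrac ih[P,Q]U,U\big)_s=(QU,N)_\Gamma+O\big(h^{-1}\|PU\|_s\|U\|_s\big).\tag{4.2}
$$
Choose $Q$ equal to $(1-h^2\Delta_\Gamma)^jhD_\nu$ in normal coordinates near $\Gamma$. This yields
$$
\big((1-h^2\Delta_\Gamma)^jN,N\big)_\Gamma\le C_j\big(\|U\|_s^2+h^{-1}\|PU\|_s\|U\|_s\big).\tag{4.3}
$$
The case $j=1$ gives the estimate for $y_1$. □

### 4.2 *Observation modulo the pressure*

**Proposition 4.2** For all large $k$ and all $y\in D(\Delta_D)$ orthogonal to $\mathcal P$,
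$$
k\|y\|_s\lesssim\|(\Delta+k^2)y\|_s+\min_{c\in\mathbb C}\|\partial_\nu y-c\nu\|_\Gamma .
$$
Moreover, $\mathcal P$ is finite dimensional unless $\Omega_s$ is a ball.

*Proof.* Consider a sequence, with index omitted, such that $k\to\infty$, $k\|y\|_s=1$, and the right-hand side tends to zero. We do not yet assume that $y\perp\mathcal P$. By Lemma 4.1 we may suppose that $\partial_\nu y\to c\nu$ in $L^2(\Gamma)$. We shall show that $c\ne0$ and that $\Omega_s$ is a ball.

In the notation of the previous proof, (4.1) gives $\|U\|_s\to1$, $\|PU\|_s=o(h)$ and $N\to-ic\nu$.

*Step 1. A transport identity.* Let $Q$ have principal symbol $\sigma(x,\eta)$. Near $\Gamma$, division by $P$ gives $Q=Q_0+Q_1hD_\nu+Q_2P$, with $Q_0$ and $Q_1$ tangential. The trace of $Q_2PU$ is $o(h^{1/2})$, so $QU=Q_1N+o(1)$ in $L^2(\Gamma)$. By (4.3) these traces are bounded.

Each term of $Q_1N$ that contains a factor $h$ or a tangential derivative $hD$ tends to zero in distributions. At tangential frequency zero, the symbol of $Q_1$ is $\frac12(\sigma(x,\nu)-\sigma(x,-\nu))$. Since $N$ converges strongly,
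$$
(QU,N)_\Gamma\to\frac{|c|^2}2\int_\Gamma\sigma(x,\nu)-\sigma(x,-\nu)\,dS .
$$

Let $\tilde U$ be the extension of $U$ by zero. Then $P\tilde U$ is the extension of $PU$ plus $ihN\delta_\Gamma$, and so it is $O(h^{1/2})$ in the semiclassical $H^{-1}(\mathbb R^d)$ norm. Consequently $\tilde U-\chi(hD)\tilde U\to0$ in $L^2$, for any $\chi\in C_c^\infty$ equal to $1$ near the unit sphere. A subsequence of $\tilde U$ has a semiclassical measure $\varpi$, summed over the components. It is a probability measure on $\overline\Omega_s\times S^{d-1}$.

In $(QU,U)_s$, replace the second factor by $\chi(hD)\tilde U$ and integrate by parts. The boundary terms are $O(h\cdot h^{-1/2})$, since the traces of all semiclassical derivatives of $U$ are bounded. Hence $(QU,U)_s\to\int\sigma\,d\varpi$.

Applying this to the commutator in (4.2), we obtain
$$
\int2\eta\cdot\nabla_x\sigma\,d\varpi=\frac{|c|^2}2\int_\Gamma\sigma(x,\nu)-\sigma(x,-\nu)\,dS.\tag{4.4}
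$$
By polynomial approximation this holds for all smooth $\sigma$. The choice $\sigma=x\cdot\eta$ shows that $c\ne0$.

*Step 2. Normal chords.* For $x\in\Gamma$, let $[x,x^*]$, with $x^*=x-\ell(x)\nu(x)$, be the component containing $x$ of the intersection of $\overline\Omega_s$ with the normal line.

Fix $x_0\in\Gamma$ and put $\eta_0=-\nu(x_0)$. The normal line has points outside $\overline\Omega_s$ arbitrarily close to both ends of $[x_0,x_0^*]$. Choose one beyond each end, and take
$$
\sigma(x,\eta)=a\big(x-(x\cdot\eta)\eta,\ \eta\big)\,\psi(x\cdot\eta).
$$
Here $\psi\ge0$ has compact support, equals $1$ along the segment, and varies only very near the two chosen points. The factor $a\ge0$ is a function of the oriented line through $(x,\eta)$. It is positive at the line through $(x_0,\eta_0)$ and supported close to it.

If the support of $a$ is small enough, then $\eta\cdot\nabla_x\sigma=a\psi'$ vanishes on $\overline\Omega_s\times S^{d-1}$. Thus (4.4) gives
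$$
\int_\Gamma\sigma(x,\nu)\,dS=\int_\Gamma\sigma(x,-\nu)\,dS>0.\tag{4.5}
$$
Shrinking the supports, we find a point of $\Gamma\cap[x_0,x_0^*]$ at which $\nu=\eta_0$. Interior points of the segment can meet $\Gamma$ only tangentially, so this point is $x_0^*$. Therefore $\nu(x^*)=-\nu(x)$ and $x^{**}=x$ for all $x\in\Gamma$.

If $x_n\to x_0$, every limit point of $x_n^*$ lies in $\Gamma\cap[x_0,x_0^*]$ and has normal $\eta_0$, so it equals $x_0^*$. Hence $x\mapsto x^*$ is continuous, and it is smooth by the implicit function theorem. Differentiating $x^*=x-\ell\nu$ and taking the normal component shows that $\ell$ is constant. The Jacobian of the map is therefore $J=|\prod_i(1-\ell\kappa_i)|$, where the $\kappa_i$ are the principal curvatures.

For small supports, the two integrals in (4.5) are carried by neighbourhoods of $x_0^*$ and $x_0$, respectively. There $\sigma(x^*,\nu(x^*))=\sigma(x,-\nu(x))$. A change of variables gives $\int_\Gamma\sigma(x,-\nu)(J-1)\,dS=0$. Shrinking the support of $a$, we conclude that $J(x_0)=1$.

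*Step 3. Rigidity.* If $d=2$, then $|1-\ell\kappa_1|=1$, so the curvature is constant and $\Gamma$ is a circle.

If $d=3$, the topological sphere $\Gamma$ has an umbilic point. Hence $(1-\ell\kappa_1)(1-\ell\kappa_2)=+1$ everywhere, and the two factors have a common, constant sign. At a point where $\kappa_1,\kappa_2>0$ they cannot both be positive. Thus $\kappa_i>1/\ell$ everywhere, $\Omega_s$ is convex, and $\kappa_1^{-1}+\kappa_2^{-1}=\ell$. The support function $\varsigma$ then solves $(\Delta_{S^2}+2)\varsigma=\ell$. It is a constant plus a linear function, so $\Omega_s$ is a ball.

*Step 4. Conclusion.* If $\mathcal P$ is infinite dimensional, normalized pressure waves form a sequence as above, so $\Omega_s$ is a ball.

If the asserted inequality fails, there is such a sequence with $y\perp\mathcal P$, and again $\Omega_s$ is a ball. The radial fields are then spanned by radial eigenfunctions, which are pressure waves. Thus the average of $y$ over the orthogonal group vanishes, and $\int_\Gamma\partial_\nu y\cdot\nu=0$. This contradicts $c\ne0$. □

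## 5. Resolvent estimates for the coupled system

We now transfer the observation from the interface to the fluid.

### 5.1 *Decoupling at high frequencies*

In this subsection $k$ is large, $\operatorname{Re}\lambda\ge0$, and
$$
\big|\,|\operatorname{Im}\lambda|-k\,\big|+\operatorname{Re}\lambda+\varepsilon k^2\lesssim1.\tag{5.1}
$$
Then $k|m|=1+O(1/k)$ and $\Lambda=k^2+O(k)$.

Let $b(\psi,\varphi)=(\nabla\psi,\nabla\varphi)_s+k^2(\psi,\varphi)_s$. Let $E\varphi$ solve $(k^2-\Delta)E\varphi=0$ in $\Omega_s$ with $E\varphi=\varphi$ on $\Gamma$. We have
$$
\|E\varphi\|_s\lesssim k^{-1/2}\|\varphi\|_\Gamma,\qquad b(E\varphi,E\varphi)\lesssim\|\varphi\|_{1/2}^2+k\|\varphi\|_\Gamma^2.\tag{5.2}
$$
The first bound is dual to the inequality $\|\partial_\nu y\|_\Gamma^2\lesssim\|y\|_{1,s}\|y\|_{H^2}\lesssim k^{-1}\|(k^2-\Delta_D)y\|_s^2$. The second holds because $E\varphi$ minimizes $b$: compare it with a cutoff of $\exp(-t(k^2-\Delta_\Gamma)^{1/2})\varphi$, where $t$ is the distance to $\Gamma$.

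On $V_f$ we use the norm and the form
$$
|\varphi|_k^2=k\|\varphi\|_f^2+\|\nabla\varphi\|_f^2,\qquad\mathfrak a(\psi,\varphi)=\lambda(\psi,\varphi)_f+(\nabla\psi,\nabla\varphi)_f+m\,b(E\psi,E\varphi).
$$
The trace inequality $\|\varphi\|_\Gamma^2\lesssim\|\varphi\|_f\|\nabla\varphi\|_f$ and (5.2) give
$$
\|\varphi\|_\Gamma\lesssim k^{-1/4}|\varphi|_k,\qquad b(E\varphi,E\varphi)\lesssim k^{1/2}|\varphi|_k^2 .\tag{5.3}
$$
The last term of $\mathfrak a$ is therefore of relative size $k^{-1/2}$, and
$$
|\mathfrak a(\psi,\varphi)|\lesssim|\psi|_k|\varphi|_k,\qquad|\mathfrak a(\varphi,\varphi)|\gtrsim|\varphi|_k^2.\tag{5.4}
$$

**Lemma 5.1** Let $\xi\in V$ solve (2.4), and put $y=(k^2-\Delta_D)^{-1}\big(m(k^2+\Lambda)\xi+f\big)$ in $\Omega_s$. Then
$$
k^2\|y-m\xi\|_s+\|(\Delta+\Lambda)y\|_s\lesssim k^{1/2}\|\xi\|_\Gamma+\|f\|_s+\|g\|_{1,s},\tag{5.5}
$$
$$
\mathfrak a(\xi,\varphi)+(\partial_\nu y,\varphi)_\Gamma=(f,\varphi)_f-\lambda^{-1}a_s(g,E\varphi)\qquad\forall\varphi\in V_f.\tag{5.6}
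$$

*Proof.* By Green's formula, (2.4) reads
$$
\lambda(\xi,\varphi)_f+(\nabla\xi,\nabla\varphi)_f+b(m\xi-y,\varphi)+(\partial_\nu y,\varphi)_\Gamma=(f,\varphi)_f-\lambda^{-1}a_s(g,\varphi).
$$
The function $y_0=m\xi-y-mE\xi$ belongs to $H_0^1(\Omega_s)$, so it is $b$-orthogonal to the range of $E$. Extending $\varphi\in V_f$ by $E\varphi$ gives (5.6).

Testing with $y_0$ gives $b(y_0,y_0)=-\lambda^{-1}a_s(g,y_0)$, hence $k^2\|y_0\|_s\lesssim\|g\|_{1,s}$. Now (5.5) follows from (5.2) and the identity $(\Delta+\Lambda)y=(k^2+\Lambda)(y-m\xi)-f$. □

### 5.2 *Estimates for the adjoint equations*

Let $\Omega_f^\delta=\{x\in\Omega_f:\operatorname{dist}(x,\Gamma)<\delta\}$.

**Theorem 5.2** Let $\operatorname{Re}\lambda\ge0$, $Y=(\xi,w,z)\in D(A_\varepsilon^*)\cap X_0$ and $F=(\lambda-A_\varepsilon^*)Y$.

(i) Fix $\delta>0$. If $Y\in X_c$ and $n\ge\min(|1+\lambda|,\varepsilon^{-1/2})$, then, uniformly in $n$ and $\varepsilon\in[0,1]$,
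$$
\|Y\|\lesssim\|F\|+n^{3/2}\|\xi\|_{L^2(\Omega_f^{\delta/n})}.
$$

(ii) Uniformly in $\varepsilon\in[0,1]$, we have $\|Y\|\lesssim\|F\|+\|\xi\|_s$.

(iii) Fix $\varepsilon>0$ and $\omega\subset\Omega_f$. Then $\|Y\|\le C_{\varepsilon,\omega}(\|F\|+\|\xi\|_\omega)$ for $Y\in X_c$. This holds for all $Y\in X_0$ if $\Lambda(\lambda)\notin\Sigma$ throughout $\operatorname{Re}\lambda\ge0$.

*Proof.* If one of the claims fails, there is a sequence with $\|Y\|=1$ along which its right-hand side tends to zero. Then $\operatorname{Re}\lambda\le\beta+o(1)$, and $f,g\to0$ by (2.3). Testing (2.2) with $\xi$ gives
$$
\lambda\|\xi\|_\Omega^2+\bar\lambda\|w\|_{1,s}^2+a_\varepsilon(\xi,\xi)+\mu e^{-\lambda r}\|\xi\|_s^2\to0.\tag{5.7}
$$
The real part shows that $a_\varepsilon(\xi,\xi)\le|\mu|\|\xi\|_s^2+o(1)$.

It suffices to prove that $\|\xi\|_s\to0$ along a subsequence. Indeed, then $a_\varepsilon(\xi,\xi)\to0$ and $\|\xi\|_\Omega\to0$. If $|\lambda|\to\infty$, the imaginary part of (5.7) gives $\|w\|_{1,s}\to0$. If $\lambda$ is bounded, the same follows by testing (2.2) with a bounded extension of $w$ to $V$, which exists because $w$ has zero flux. Either conclusion contradicts (2.3). In particular, (ii) is proved.

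*Bounded frequencies.* Suppose that $\lambda$ and $\varepsilon$ converge. Since $\xi=\lambda w-g$ in $\Omega_s$, the sequence $\xi$ is bounded in $V$. Along a subsequence it converges to some $\xi_\infty$, weakly in $V$ and strongly in $L^2(\Omega)$ and $L^2(\Gamma)$. If the limit of $\lambda$ is zero, then $\xi_\infty=0$ in $\Omega_s$. Otherwise $\xi_\infty$ solves the homogeneous equation (2.4).

In case (i), put $\epsilon_*=n^{3/2}\|\xi\|_{L^2(\Omega_f^{\delta/n})}$, which tends to zero. The trace inequality in the layer gives
$$
\|\xi\|_\Gamma^2\lesssim n^{-2}\epsilon_*^2+n^{-3/2}\epsilon_*\|\nabla\xi\|_f.\tag{5.8}
$$
Thus $\xi_\infty=0$ on $\Gamma$. Testing with $\xi_\infty\chi_{\Omega_f}$ shows that $\xi_\infty=0$ in $\Omega_f$. In case (iii) the same conclusion holds, because $\xi_\infty$ vanishes in $\omega$ and is analytic in $\Omega_f$, where $\Delta(\Delta-\lambda)\xi_\infty=0$.

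Hence $\xi_\infty\in H_0^1(\Omega_s)$, and $(\nabla\xi_\infty,\nabla\varphi)_s=\Lambda(\xi_\infty,\varphi)_s$ for all $\varphi$ with zero flux. So $\xi_\infty$ is either zero or a pressure wave with eigenvalue $\Lambda$. The hypotheses exclude the second possibility.

*Unbounded frequencies.* Suppose that $k=|\operatorname{Im}\lambda|\to\infty$. By (5.7) and (2.3), $\|w\|_{1,s}$ is bounded below. Therefore $\|\nabla\xi\|_s\gtrsim k$, and $\varepsilon k^2\lesssim a_\varepsilon(\xi,\xi)\lesssim1$. This is impossible in case (iii).

In case (i) it shows that (5.1) holds and that $k\lesssim n$. From (5.8),
$$
k^2\|\xi\|_\Gamma^2=o(1)\big(1+k^{1/2}\|\nabla\xi\|_f\big).\tag{5.9}
$$
In particular $k^{1/2}\|\xi\|_\Gamma\to0$. Lemmas 5.1 and 4.1 now give
$$
k\|y\|_s-\|\xi\|_s\to0,\qquad\|(\Delta+\Lambda)y\|_s\to0,\qquad\|\partial_\nu y\|_\Gamma+k^{-1/2}\|\partial_\nu y\|_{1/2}\lesssim1 .
$$
Take $\varphi=\xi$ in (5.6), and use (5.3), (5.4) and Young's inequality. We obtain $k|\xi|_k^2\lesssim k\|\xi\|_\Gamma+o(1)$. Together with (5.9), this implies
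$$
k^{1/2}|\xi|_k\to0 .
$$

Choose $c$ so that $a=\partial_\nu y-c\nu$ has zero flux, and let $\varphi$ be the Stokes extension of $a$. By (2.1), $|\varphi|_k\lesssim k^{1/2}$. Hence (5.6) yields
$$
\|a\|_\Gamma^2=(\partial_\nu y,\varphi)_\Gamma\lesssim k^{1/2}|\xi|_k+\|f\|_f+\|g\|_{1,s}\to0 .
$$
Since $Y,F\in X_c$, we have $y\perp\mathcal P$. Since $\Delta_D$ is self-adjoint, $\|(\Delta+\operatorname{Re}\Lambda)y\|_s\le\|(\Delta+\Lambda)y\|_s$. Proposition 4.2, at the frequency $\sqrt{\operatorname{Re}\Lambda}$, gives $k\|y\|_s\to0$. Thus $\|\xi\|_s\to0$. □

## 6. Lower bounds for controls acting in the fluid

We first find many unstable modes in a short frequency window. We then show that they cannot all be controlled cheaply.

### 6.1 *Unstable frequencies*

Let $\Phi^t$ be the billiard flow. It is defined at almost every point of $\Omega_s\times S^{d-1}$, with reflections that are transversal and locally finite in time.

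**Lemma 6.1** The set of $T>0$ with $\Phi^T=\mathrm{id}$ almost everywhere is discrete. It is empty if $\Omega_s$ is convex.

*Proof.* The periods of the associated strongly continuous unitary group form a closed proper subgroup of $\mathbb R$. This proves the first claim.

Let $\Omega_s$ be convex. The total length $\ell_n$ of the first $n$ chords is a continuous function on the connected set of strictly inward unit vectors along $\Gamma$. If $\Phi^T=\mathrm{id}$, then almost every such vector satisfies $\ell_n=T$ for some $n$. Near a point where $\ell_n=T$ we have $\ell_{n-1}<T<\ell_{n+1}$, so $\ell_n=T$ almost everywhere there, and hence everywhere there. The set $\{\ell_n=T\}$ is thus open and closed, and $\ell_n\equiv T$ for some $n$. But $\ell_n\to0$ as the direction becomes tangent at a point with positive principal curvatures. □

Call $k>0$ *unstable* if $\mu\cos(rk)\le-|\mu|/4$. With $x=\operatorname{sgn}(\mu)\cos(rk)$, the function
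$$
\Theta(k)=(x-1)(x+\tfrac14)=\tfrac14-\tfrac34\operatorname{sgn}(\mu)\cos(rk)+\tfrac12\cos(2rk)\tag{6.1}
$$
is bounded, and it is positive only at unstable $k$. Let $k_j^2$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of the scalar operator $-\Delta_D$.

**Lemma 6.2** Assume (G), and fix $\eta\in(0,1)$. For all large $K$ there is an unstable $k\in[K,2K]$ with $\#\{j:|k_j-k|\le\eta\}\gtrsim k^{d-1}$.

*Proof.* Choose a point $\rho$ at which the flow is defined and $\Phi^{2r}\rho\ne\rho$. Then $\Phi^t\rho\ne\rho$ for $t=\pm r,\pm2r$. Let $G$ be a classical pseudodifferential operator of order zero whose kernel has compact support in $\Omega_s\times\Omega_s$. We take it elliptic at $\rho$ and microsupported in a small conic neighbourhood of $\rho$.

Singularities propagate along transversally reflected rays (Hörmander, 1985, Section 24.2). Hence $G^*\cos(t\sqrt{-\Delta_D})G$ has a smooth kernel for $t$ near $r$ and $2r$. Its trace is the tempered distribution $\sum_jg_j\cos(tk_j)$, where $g_j=\|G^*e_j\|_s^2\lesssim1$, and it is smooth near these times.

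Let $0\le\chi\in C_c^\infty(1,2)$ be nonzero, and extend it evenly. Convolving the trace with the inverse Fourier transform of $\chi(\cdot/K)$ gives
$$
\sum_jg_j\chi(k_j/K)\cos(tk_j)=O(1),\qquad t=r,\,2r .
$$
The local Weyl law gives $\sum_jg_j\chi(k_j/K)\sim c_0K^d$ with $c_0>0$ (Gérard & Leichtnam, 1993; Zelditch & Zworski, 1996). By (6.1), $\sum_jg_j\chi(k_j/K)\Theta(k_j)\sim c_0K^d/4$.

So the number of unstable $k_j\in[K,2K]$ is $\gtrsim K^d$. Some interval of length $\eta$ contains $\gtrsim K^{d-1}$ of them, and we let $k$ be one of these. □

**Lemma 6.3** Let $\mu\ne0$. There are constants $R\in(0,1)$ and $\sigma_0,\varepsilon_0>0$ with the following property. If $k$ is large and unstable and $\varepsilon k^2\le\varepsilon_0$, then there is a holomorphic function $\lambda(\tau)$ on $|\tau|<2R$ with
$$
\Lambda(\lambda(\tau))=k^2+2k\tau,\qquad\operatorname{Re}\lambda(\tau)\ge\sigma_0,\qquad|\lambda(\tau)-ik|\lesssim1 .
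$$

*Proof.* The number $a=-\frac\mu2e^{-ikr}$ lies in a fixed compact subset of the open right half-plane. For bounded $\zeta$,
$$
\frac{\Lambda(ik+\zeta)-k^2}{2k}=-i\big(\zeta-ae^{-r\zeta}\big)+O(k^{-1}+\varepsilon k^2).
$$
The main term vanishes at $\zeta_0=W(ra)/r$, where $W$ is the principal branch of Lambert's function.

We have $\operatorname{Re}\zeta_0>0$. Indeed, $W$ is positive on the positive axis and $|\operatorname{Im}W|<\pi$. It cannot take a value $it$ in the right half-plane, since $\operatorname{Re}(ite^{it})=-t\sin t\le0$ for $|t|<\pi$.

At $\zeta_0$ the derivative of the main term has modulus $|1+r\zeta_0|\ge1$. Rouché's theorem gives a local inverse on a disc whose radius is uniform in $a$. □

### 6.2 *A dimension argument*

Let $k$ be given by Lemma 6.2 with $\eta=R/16$. Let $\psi_j$ be an orthonormal basis of vector Dirichlet eigenfunctions, and write their eigenvalues as $k^2+2kt_j$. Define
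$$
W_k=\operatorname{span}\{\psi_j:|t_j|\le R/8\}\cap\mathcal P^\perp .
$$
A scalar eigenspace of dimension $n$ yields a vector eigenspace of dimension $dn$, with at most one direction of pressure waves. Thus $\dim W_k\gtrsim k^{d-1}$. For $v\in W_k$, extended by zero, the state $(v,0,0)$ belongs to $X_c$.

**Theorem 6.4** Assume (G). Let $k$ be as above and large, let $\varepsilon k^2\le\varepsilon_0$, and let $\omega\subset\Omega_f$. Suppose that a holomorphic pair $(Y,q)$ on $|\tau|<2R$ is assigned linearly to each $v\in W_k$, with
$$
(\lambda(\tau)-A_\varepsilon)Y(\tau)=(v,0,0)+Bq(\tau),\qquad\|Y(\tau)\|+\|q(\tau)\|_\omega\le M\|v\|_s .
$$
Then $M\gtrsim k^{3/2}$. If $\omega\Subset\Omega_f$, then $M\ge e^{c\sqrt k}$ for large $k$, where $c=c(\omega)>0$.

*Proof.* The function $Y$ is holomorphic in the graph norm, so its velocity $\xi(\tau)=\sum_n\xi_n\tau^n$ is holomorphic in $V$. It solves (2.4) with $g=0$, with $f=v$ in $\Omega_s$, and with $f=\chi_\omega q$ in $\Omega_f$. Condition (5.1) holds.

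We take $\|v\|_s=1$ and choose $v$ later. Let $S(\rho)$ and $T(\rho)$ be the quadratic means of $\|\xi\|_s$ and $\|\xi\|_\Gamma$ over the circle $|\tau|=\rho$.

*Step 1. The structure.* Put $h_j=\partial_\nu\psi_j/(2k)$. Testing (2.4) with $\psi_j$ gives
$$
(t_j-\tau)(\xi,\psi_j)_s+(\xi,h_j)_\Gamma=(2km)^{-1}(v,\psi_j)_s.\tag{6.2}
$$
Consider the modes with frequency in $[n,n+1)$. By Lemma 4.1 and duality, the sum of $|(a,h_j)_\Gamma|^2$ over these modes is $\lesssim(n+1)^2k^{-2}\|a\|_\Gamma^2$. They also satisfy $1+|t_j|\gtrsim(1+|n-k|)(n+k)/k$. Summing over $n$,
$$
\sum_j\frac{|(a,h_j)_\Gamma|^2}{(1+|t_j|)^2}\lesssim\|a\|_\Gamma^2.\tag{6.3}
$$
For $|t_j|\le R/8$, evaluate (6.2) at $\tau=t_j$ and expand $\xi$. Minkowski's inequality and (6.3) give
$$
1\lesssim\sum_{n\ge0}(R/8)^n\|\xi_n\|_\Gamma.\tag{6.4}
$$

Next let $0<\rho<\rho'\le R$. For each $j$, the bound $|t_j-\tau|\gtrsim(\rho'-\rho)(1+|t_j|)$ holds on at least one of the circles $|\tau|=\rho$ and $|\tau|=\rho'$. Quadratic means of holomorphic functions increase with the radius. Applying this to $(\xi,\psi_j)_s$ and to $(t_j-\tau)(\xi,\psi_j)_s$, and summing with (6.2) and (6.3), we get
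$$
S(\rho)\lesssim(\rho'-\rho)^{-1}\big(1+T(\rho')\big).\tag{6.5}
$$

*Step 2. The fluid.* For $\|a\|_\Gamma=1$, let $\varphi_a\in V_f$ solve $\mathfrak a(\psi,\varphi_a)=(\psi,a)_\Gamma$ for all $\psi\in V_f$. By (5.3) and (5.4),
$$
|\varphi_a|_k\lesssim k^{-1/4},\qquad\|\varphi_a\|_\Gamma\lesssim k^{-1/2},\qquad\|\varphi_a\|_f\lesssim k^{-3/4}.
$$
Define
$$
I=\sup\{|(q,\varphi_a)_\omega|:|\tau|\le R,\ \|a\|_\Gamma=1\}\lesssim k^{-3/4}M .
$$
For $|\tau|\le R$, equation (5.6) gives $\|\xi\|_\Gamma\lesssim k^{-1/2}\|\partial_\nu y\|_\Gamma+I$.

Put $s_0=1+\|\xi\|_s$. The definition of $y$ and (5.5) give
$$
k\|y\|_s\lesssim s_0,\qquad\|(\Delta+k^2)y\|_s\lesssim\min\big(ks_0,\ s_0+k^{1/2}\|\xi\|_\Gamma\big).
$$
By Lemma 4.1, $\|\partial_\nu y\|_\Gamma^2\lesssim s_0^2+k^{1/2}s_0\|\xi\|_\Gamma$. Inserting the bound for $\|\xi\|_\Gamma$ and absorbing, we find $\|\partial_\nu y\|_\Gamma^2\lesssim s_0^2+k^{1/2}s_0I$. Therefore
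$$
\|\xi\|_\Gamma\lesssim k^{-1/2}s_0+I,\qquad\|\partial_\nu y\|_\Gamma\lesssim k^{1/4}(s_0+I).\tag{6.6}
$$
Combined with (6.5), this gives the recursion
$$
S(\rho)\le C_1(\rho'-\rho)^{-1}\big(1+I+k^{-1/2}S(\rho')\big),\qquad S(R)\le M.\tag{6.7}
$$

*Step 3. The bound $M\gtrsim k^{3/2}$.* Two applications of (6.7) give $S(R/2)\lesssim1+k^{-3/4}M$. Put $\mathfrak b=k^{1/2}\|\partial_\nu y\|_\Gamma+\|q\|_\omega$. By (6.6), the quadratic mean of $\mathfrak b$ over $|\tau|=R/2$ is $\lesssim k^{3/4}+M$. Taking $\varphi=\xi$ in (5.6) gives $|\xi|_k\lesssim k^{-1/2}\mathfrak b$, and so
$$
k\|\xi\|_f+b(E\xi,E\xi)^{1/2}\lesssim\mathfrak b .
$$

For $0<N\le k$, let $\Pi_N$ be the spectral projection of $(1-\Delta_\Gamma)^{1/2}$ onto $[0,N]$. Its rank is $\lesssim N^{d-1}$, and it vanishes for $N<1$. Put $a=(1-\Pi_N)\xi|_\Gamma$. Let $\varphi\in V_f$ solve $(\nabla\psi,\nabla\varphi)_f=(\psi,a)_\Gamma$ for all $\psi\in V_f$.

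We have $\|a\|_{H^{-t}(\Gamma)}\lesssim N^{-t}\|a\|_\Gamma$ for $t\ge0$. The energy estimate, duality with the $H^2$ regularity of Section 2, and the trace inequality give, in turn,
$$
\|\nabla\varphi\|_f\lesssim N^{-1/2}\|a\|_\Gamma,\qquad\|\varphi\|_f\lesssim N^{-3/2}\|a\|_\Gamma,\qquad\|\varphi\|_\Gamma\lesssim N^{-1}\|a\|_\Gamma .
$$
By (5.2), also $b(E\varphi,E\varphi)^{1/2}\lesssim kN^{-3/2}\|a\|_\Gamma$. Hence (5.6) yields
$$
\|a\|_\Gamma^2=(\nabla\xi,\nabla\varphi)_f=(\chi_\omega q-\lambda\xi,\varphi)_f-m\,b(E\xi,E\varphi)-(\partial_\nu y,\varphi)_\Gamma\lesssim N^{-3/2}\mathfrak b\,\|a\|_\Gamma .
$$
Cauchy's estimate on $|\tau|=R/2$ now gives
$$
\|(1-\Pi_N)\xi_n\|_\Gamma\lesssim(2/R)^nN^{-3/2}(k^{3/4}+M).\tag{6.8}
$$

Let $N_n=\vartheta k2^{-n}$. We impose the linear conditions $\Pi_{N_n}\xi_n|_\Gamma=0$ on $v$, for all $n\ge0$. Their number is $\lesssim(\vartheta k)^{d-1}$, which is less than $\dim W_k$ for a small fixed $\vartheta$. So some unit vector $v$ satisfies all of them. For this $v$, (6.4) and (6.8) give
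$$
1\lesssim k^{-3/2}(k^{3/4}+M)\sum_{n\ge0}4^{-n}2^{3n/2}.
$$
The series converges, and $M\gtrsim k^{3/2}$ follows.

*Step 4. The case $\omega\Subset\Omega_f$.* The field $\varphi_a$ of Step 2 solves $\bar\lambda\varphi_a-\Delta\varphi_a+\nabla\pi=0$ in $\Omega_f$ for some pressure $\pi$. Its curl is bounded in $L^2$ and annihilated by $\bar\lambda-\Delta$. Since $\operatorname{Re}\sqrt{\bar\lambda}\gtrsim\sqrt k$, a cutoff and the fundamental solution show that the curl and its gradient are $O(e^{-c\sqrt k})$ on compact subsets of $\Omega_f$. The same then holds for $\Delta\varphi_a$. On such sets, $\varphi_a$ therefore differs by $O(e^{-c\sqrt k})$ from the harmonic field $-\nabla\pi/\bar\lambda$.

Partition $\omega$ into finitely many pieces, each contained in a ball whose concentric double is relatively compact in $\Omega_f$. Let $N=\lfloor\vartheta\sqrt k\rfloor$. Let $\mathcal H_N\subset L^2(\omega)$ consist of the fields that are harmonic polynomials of degree less than $N$ on each piece. Then $\dim\mathcal H_N\lesssim N^{d-1}$, and expansion in spherical harmonics gives
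$$
\operatorname{dist}(\varphi_a|_\omega,\mathcal H_N)\lesssim2^{-N}+e^{-c\sqrt k}.
$$

Require the projection of $q(\tau)$ onto $\mathcal H_N$ to vanish to order $N$ at $\tau=0$. These are $\lesssim N^d\le\vartheta^dk^{d-1}$ linear conditions, so for small $\vartheta$ a unit vector $v$ satisfies them. By Schwarz's lemma, the projection has norm at most $2^{-N}M$ on $|\tau|\le R$. Thus $I\lesssim e^{-c\sqrt k}M$, with a new constant $c>0$.

Apply (6.7) $N$ times with steps $R/(4N)$. For small $\vartheta$ the coefficient of $S(\rho')$ is at most $1/2$, so
$$
S(3R/4)\lesssim\sqrt k\,(1+I)+2^{-N}M .
$$
One more application gives $S(R/2)\lesssim1+I+2^{-N}M$. Finally, (6.4), Cauchy's estimate and (6.6) yield
$$
1\lesssim T(R/2)\lesssim k^{-1/2}+e^{-c\sqrt k}M .
$$
This proves the second claim, after decreasing $c$. □

## 7. Analysis of the infinite horizon problems

We can now state and prove the main results. The geometric assumptions of Section 1 remain in force.

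### 7.1 *The regularized problem*

**Theorem 7.1** Assume (G), and let $\varepsilon,\alpha\in(0,1]$.

(i) Fix $\delta>0$. There are $c,C>0$, independent of $\varepsilon$, $\alpha$ and $\omega$, such that
$$
c\,(1+\alpha\varepsilon^{-3/2})\le\mathcal C(\varepsilon,\alpha,\omega)\le C\,(1+\alpha\varepsilon^{-3/2})\qquad\text{whenever }\ \Omega_f^{\delta\sqrt\varepsilon}\subset\omega\subset\Omega_f .
$$

(ii) If $\omega\Subset\Omega_f$, then $\mathcal C(\varepsilon,\alpha,\omega)$ is finite, and it is at least $\alpha\exp(c\varepsilon^{-1/4})$ for small $\varepsilon$, where $c=c(\omega)>0$.

(iii) If $\omega\supset\Omega_s$, then $\mathcal V_\varepsilon(Y_0)\le C\|Y_0\|^2$ on $X_0$, with $C$ independent of $\varepsilon$ and $\alpha$. This also holds for $\varepsilon=0$.

Hypothesis (G) is needed only for the lower bounds.

*Proof.* By Theorem 5.2(i) with $n=\varepsilon^{-1/2}$, Lemma 3.1 applies on $X_c$ with $s=0$, $K\lesssim1$ and $M=C\varepsilon^{-3/4}$. It provides a control with
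$$
\int_0^\infty\|Y\|^2+\varepsilon^{3/2}\|q\|_\omega^2\,dt\lesssim\|Y_0\|^2 .
$$
This proves the upper bound in (i). In the same way, Theorem 5.2(iii) gives the finiteness in (ii), and Theorem 5.2(ii) gives (iii).

For the lower bounds, let $\varepsilon$ be small and apply Lemma 6.2 with $2K=(\varepsilon_0/\varepsilon)^{1/2}$. The optimal pair is unique and depends linearly on the initial state. For the initial state $(v,0,0)$, take its Laplace transform at $\lambda(\tau)$. Since $\operatorname{Re}\lambda(\tau)\ge\sigma_0$, the hypothesis of Theorem 6.4 holds with $M^2\lesssim\mathcal C/\alpha$. This gives $\mathcal C\gtrsim\alpha\varepsilon^{-3/2}$ for small $\varepsilon$, and also the lower bound in (ii).

To complete (i) it remains to see that $\mathcal C\ge r/2$ for all $\varepsilon$ and $\alpha$. Take $Y_0=(0,0,z_0)\in X_c$ with $z_0$ supported in $(-r/2,0)$. Whatever the control, a translate of $z_0$ remains part of the state for $t<r/2$. □

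### 7.2 *The original problem*

For $s\ge0$ put $\mathcal D^s=X_c\cap D((\gamma-A_0)^s)$.

**Theorem 7.2** Assume (G), and let $\alpha\in(0,1]$.

(i) Suppose that $\Omega_f^\delta\subset\omega\subset\Omega_f$ for some $\delta>0$. Then $\mathcal V_0$ is finite on all of $\mathcal D^s$ if and only if $s\ge3/2$. Moreover, even without (G), and uniformly in $\varepsilon\in[0,1]$,
$$
\mathcal V_\varepsilon(Y_0)\le C\|(\gamma-A_\varepsilon)^{3/2}Y_0\|^2,\qquad Y_0\in X_c\cap D((\gamma-A_\varepsilon)^{3/2}).\tag{7.1}
$$

(ii) If $\omega\Subset\Omega_f$, then every space $\mathcal D^s$ contains a state with $\mathcal V_0=\infty$.

*Proof.* Estimate (7.1) follows from Theorem 5.2(i) with $n=|1+\lambda|$ and Lemma 3.1 with $s=3/2$.

Conversely, suppose that $\mathcal V_0$ is finite on $\mathcal D^s$. The function $\mathcal V_0^{1/2}$ is a seminorm. It is lower semicontinuous, by weak compactness of bounded sets of controls and states. Baire's theorem then gives $\mathcal V_0(Y_0)\le C\|(\gamma-A_0)^sY_0\|^2$.

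Take an arbitrarily large $k$ from Lemma 6.2. Put $J=k(k-A_0)^{-1}$, and fix an integer $n\ge s$. By the moment inequality, $\|(\gamma-A_0)^sJ^n\|\le Ck^s$. So the Laplace transform at $\lambda(\tau)$ of the optimal pair for $J^n(v,0,0)$ is bounded by $Ck^s\|v\|_s$.

If $(\lambda-A_0)Y=JY_0+Bq$, then
$$
(\lambda-A_0)\frac{(k-\lambda)Y+JY_0}{k}=Y_0+B\,\frac{k-\lambda}{k}\,q .
$$
Applying this identity $n$ times, we obtain the hypothesis of Theorem 6.4 with $M\le Ck^s$. Letting $k\to\infty$ forces $s\ge3/2$. If $\omega\Subset\Omega_f$, it gives a contradiction for every $s$. □

### 7.3 *The pressure waves*

**Theorem 7.3** Let $\varepsilon\in(0,1]$ and $\omega\subset\Omega_f$. Then $\mathcal V_\varepsilon$ is finite on all of $X_0$ if and only if, for each $\kappa^2\in\Sigma$, the equation
$$
\lambda^2+\varepsilon\kappa^2\lambda+\kappa^2+1+\mu\lambda e^{-\lambda r}=0\tag{7.2}
$$
has no root with $\operatorname{Re}\lambda\ge0$. The set $\Sigma$ is finite unless $\Omega_s$ is a ball.

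*Proof.* For $\operatorname{Re}\lambda\ge0$, equation (7.2) says that $\Lambda(\lambda)=\kappa^2$. If there is no such root, Theorem 5.2(iii) and Lemma 3.1 apply on $X_0$.

If $\lambda$ is a root and $e$ is the corresponding pressure wave, then $(\lambda e,e,\lambda\exp(\lambda\theta)e)$ is an eigenvector of $A_\varepsilon$ in $X_0\ominus X_c$. By Lemma 2.1, no control in the fluid affects this component of the state. It does not decay, so the cost is infinite.

The last assertion is part of Proposition 4.2. □

## 8. Example

Let $\Omega_s$ be a ball of radius $a$, let $\mu\ne0$, and suppose that $r/a$ is not an integer. The gradients of the nonconstant radial Neumann eigenfunctions are pressure waves. Their frequencies $\kappa_n$ are given by $J_{d/2}(a\kappa_n)=0$, so that
$$
r\kappa_n=n\pi r/a+\text{const}+o(1).
$$
The Cesàro means of $\cos(r\kappa_n)$ and $\cos(2r\kappa_n)$ therefore tend to zero. By (6.1), infinitely many $\kappa_n$ are unstable.

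Fix a large unstable $\kappa_n$ and apply Lemma 6.3 with $k=\kappa_n$ and $\tau=0$. For every $\varepsilon\le\varepsilon_0\kappa_n^{-2}$, equation (7.2) has a root with positive real part. For these $\varepsilon$, some state in $X_0$ grows exponentially under every control in the fluid. On $X_c$, by contrast, Theorems 7.1 and 7.2 apply.

This covers the configuration of Example 1 in Peralta & Kunisch (2020): a disc of radius $0.2025$ in the unit square, with $r=1$ and $\mu=2$. For all sufficiently small $\varepsilon$, that system can be stabilized on $X_0$ at bounded cost from the structure, but it cannot be stabilized on $X_0$ from the fluid. We do not claim that their value $\varepsilon=0.1$ is small in this sense.
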